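\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simplex}{\Delta_K}
\newcommand{\dn}[1]{\|#1\|_*}
\newcommand{\pn}[1]{\|#1\|}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\gF}{\nabla F}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
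\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Task Drawdown in Geometry-Aware Multi-Objective Optimization:\\
Lower Bounds and a New Weight Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Euclidean multiple-gradient descent lowers every loss at every step. Its sign
and Muon versions, which pass a blend of task gradients through a fixed linear
minimization oracle, do not. We ask how many such steps are needed to reach an
$\epsilon$-accurate Pareto stationary point if no loss may ever exceed an
earlier value by more than $\delta$. Gradients and the oracle are exact, the
$K\ge2$ losses are $L$-smooth and start within $\Delta$ of their infima,
$\nu:=\sqrt{L\Delta}/\epsilon$ exceeds an absolute constant, and
$\delta\le\Delta/\nu$. In the sign and spectral geometries the worst-case
answer is $\Theta(\nu\Delta/\delta)$, independently of $K$ and the dimension.
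The lower bound holds for all weights and step sizes, even those chosen with
complete knowledge of the losses. The upper bound comes from a new weight
update that solves one convex problem on the simplex per step. In the same
geometries, the entropic method of Chayti, Mirrokni and Jaggi needs
$\Omega(\nu^2\log K\cdot\Delta/\delta)$ steps in the worst case, however its
four constant parameters are set. For $K\ge\nu^3$ that method is nevertheless
optimal as a general-norm method: it attains this order in every norm, and
with the coordinate oracle of the $\ell_1$ ball no weights or step sizes do
better.
\end{abstract}

\section{Introduction}

A model trained on several tasks should improve on all of them. For smooth
losses $f_1,\dots,f_K:\R^d\to\R$ that are bounded below, multiple-gradient
descent (MGDA) guarantees this \cite{fliege2000,desideri2012,sener2018}.
Stepping against the shortest convex combination of the task gradients lowers
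every loss, and reaches an $\epsilon$-accurate Pareto stationary point in
$O(\epsilon^{-2})$ steps \cite{fliege2019}. Recent methods keep the blending but
take the direction from the linear minimization oracle (LMO) of another norm:
\begin{equation}\label{eq:run}
x_{t+1}=x_t+\gamma_t\lmo(G_t),\qquad
G_t:=\sum_{i=1}^Kw_{t,i}\nabla f_i(x_t),\qquad w_t\in\simplex,\quad\gamma_t\ge0 .
\end{equation}
The direction is then minus the sign of the blend, as in Signum
\cite{bernstein2018}, or minus its polar factor, as in Muon \cite{jordan2024}.
MOON \cite{moon2026} and the Entropic LMO-MGDA of Chayti, Mirrokni and Jaggi
\cite{chayti2026} are built on this step.

The guarantee for individual tasks does not survive the change. For $L$-smooth
losses with initial suboptimality at most $\Delta$, Entropic LMO-MGDA reaches
accuracy $\epsilon$ in $O(L\Delta\log^2K/\epsilon^2)$ steps in every norm, but
its analysis lets a loss climb by $O(\Delta\log K)$ on the way
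\cite[Theorem~4.4 and proof of Lemma~4.3]{chayti2026}. That is more than the
loss could ever fall. The same paper shows that one sign step can harm a task
even when the weights are optimal. It is not known how much of this damage is
due to the analysis, how much to the entropic weights, and how much to
\eqref{eq:run} itself.

We separate the three. Call the largest rise of any loss above one of its
earlier values the \emph{drawdown} of a run. We count the steps needed to reach
accuracy $\epsilon$ with drawdown at most $\delta$, using exact gradients and an
exact oracle that is a fixed function of the blend. In the following summary
$\nu:=\sqrt{L\Delta}/\epsilon$ exceeds an absolute constant and
$0<\delta\le\Delta/\nu$; several of the theorems allow larger $\delta$.

\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item \textbf{A lower bound for every weight update.}
If the unit sphere contains a segment of length $\varsigma\ge256/\nu$, then on
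some convex instance every run of the form \eqref{eq:run} needs
$\Omega(\varsigma\nu\Delta/\delta)$ steps (Theorem~\ref{thm:flat}). The sign and
spectral norms have $\varsigma=2$.
\item \textbf{A matching update in the sign and spectral geometries.}
Algorithm~\ref{alg:carry} needs $O(\nu\Delta/\delta)$ steps in these norms and
their layer-wise products, for any $K$ and any dimension
(Theorem~\ref{thm:carry}). In particular, $O(L\Delta/\epsilon^2)$ steps suffice
for drawdown $\epsilon\sqrt{\Delta/L}$. The weights come from a convex
subproblem, so the method is not single-loop.
\item \textbf{Entropic weights lose a factor $\nu\log K$.}
In the same geometries, Entropic LMO-MGDA needs
$\Omega(\nu^2\log K\cdot\Delta/\delta)$ steps in the worst case, for any constant
step sizes, regularization and weight floor (Theorem~\ref{thm:ent-lower}). At
the drawdown above, this is $\epsilon^{-3}$ against $\epsilon^{-2}$.
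\item \textbf{No improvement is possible in general norms.}
For $K\ge\nu^3$, a retuned Entropic LMO-MGDA attains
$O(\nu^2\log K\cdot\Delta/\delta)$ in every norm, and with the coordinate oracle
of the $\ell_1$ ball this is optimal among all runs. For arbitrary $K$ and
$\delta\le\Delta/\nu^2$, the worst case over norms is
$\nu\min\{\sqrt K,\nu\}\Delta/\delta$ up to a factor $O(\log K)$
(Corollary~\ref{cor:general}).
\end{itemize}

\section{Related work}

\paragraph{Conflict avoidance.} Monotone descent and its complexity are
classical for Euclidean MGDA \cite{fliege2000,fliege2019}, and Hu, Ho and Yu
\cite{hu2026} treat general non-conflicting aggregation rules. Per-iterate
guarantees for approximate weights \cite{zhang2025,huang2026} concern closeness
to the Euclidean MGDA direction. Lower bounds for sign and spectral methods
such as \cite{tao2026,hubler2026} concern the sample complexity of a single
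objective. Our lower bounds hide no information from the method: they say that
no short run exists.

\paragraph{Rounding and balancing.} The buffer in Algorithm~\ref{alg:carry}
adapts error feedback \cite{seide2014,karimireddy2019} and error diffusion
\cite{adler2005}, and its subproblem uses Nesterov's smoothing
\cite{nesterov2005}. Error feedback adds the stored error to the input of the
quantizer. This is not allowed in \eqref{eq:run}, where the input must be a
blend of task gradients, and the new point is that the weights alone can do the
correction. The obstruction behind Theorem~\ref{thm:l1} is that of lower bounds
for sparse strategies in matrix games \cite{klein2015} and for the approximate
Carath\'eodory problem \cite{mirrokni2017}; we apply it to every window of a
run. Proposition~\ref{prop:ent-upper} uses the floor argument of Herbster and
Warmuth \cite{herbster2001}, and Theorem~\ref{thm:few} uses an exponential
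potential in the manner of Spencer \cite{spencer1977}.

\paragraph{The two closest methods.} MOON \cite{moon2026} combines the spectral
oracle with logit-based weights. Chayti et al.\ \cite{chayti2026} analyze
entropic weights in an arbitrary norm. They also show that some minimizer of the
oracle problem is a common descent direction, and that the usual sign convention
can miss it \cite[Appendix~B]{chayti2026}. That one-step example is our starting
point. We know of no earlier lower bound on the drawdown of an entire run.

\section{Setup}\label{sec:setup}

\paragraph{Norms and the oracle.} Let $\pn\cdot$ be a norm on $\R^d$ with unit
ball $B$ and dual norm $\dn\cdot$. An \emph{oracle} is a fixed map with
$\lmo(g)\in\argmin_{v\in B}\ip gv$, so that $\ip g{\lmo(g)}=-\dn g$. The radius
$R$ of \cite{chayti2026} is absorbed into the step sizes. Two properties of a
norm will matter.

\begin{definition}[Nuclear type, squares]
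The norm is of \emph{nuclear type} if $\dn g=\nuc{\J g}$ for some linear map
$\J:\R^d\to\R^{d_1\times d_2}$, where $\nuc\cdot$ is the sum of the singular
values. It \emph{contains a square} if there are $a,b\in\R^d$ with
$\dn{\alpha a+\beta b}=|\alpha|+|\beta|$ for all real $\alpha,\beta$.
\end{definition}

The $\ell_\infty$, $\ell_2$ and spectral norms are of nuclear type: take $\J g$ to
be a diagonal matrix, a single column, and $g$ itself. So is a layer-wise norm
$\max_l\|x_l\|_{(l)}/\rho_l$ \cite{pethick2025} built from such norms: place the
blocks $\rho_l\J_lg_l$ on a diagonal. The norm contains a square if it is
$\ell_\infty$ with $d\ge2$, spectral with at least two rows and columns, or
layer-wise with at least two layers. For $a,b$ take two coordinate vectors, two
diagonal matrix units, or dual unit vectors in two different layers.

\paragraph{Runs and drawdown.} Let $K\ge2$, let $\simplex$ be the probability
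simplex, and write $\gF(x)w:=\sum_iw_i\nabla f_i(x)$ and
$\psi(x):=\min_{w\in\simplex}\dn{\gF(x)w}$.

\begin{definition}[$(\epsilon,\delta)$-runs]
A \emph{run} of length $T$ is a sequence $x_0,\dots,x_T$ satisfying
\eqref{eq:run} for some weights and step sizes. It is an
\emph{$(\epsilon,\delta)$-run} if $\psi(x_T)\le\epsilon$ and
\[
f_i(x_t)\le f_i(x_s)+\delta\qquad\text{for all }i\in[K]\text{ and }0\le s\le t\le T .
\]
\end{definition}

\paragraph{Assumptions.} An \emph{instance} is a starting point and $K$ losses
satisfying the following.
\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_i$ is differentiable, with $\dn{\nabla f_i(x)-\nabla f_i(y)}\le L\pn{x-y}$ for all $x,y$.
\end{assumption}
\begin{assumption}[Initial suboptimality]\label{as:lb}
$f_i(x_0)-f_i^\star\le\Delta$ for each $i$, where $f_i^\star:=\inf f_i$.
\end{assumption}
Throughout,
\[
\nu:=\sqrt{L\Delta}/\epsilon\ge1,\qquad M:=2\sqrt{L\Delta},\qquad D_t:=\lmo(G_t).
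\]
For a given norm, oracle and $K,L,\Delta,\epsilon,\delta$, let $T^\star$ be the
supremum over instances of the length of the shortest $(\epsilon,\delta)$-run.

A standard fixed-point argument shows that drawdown can be forced only by a
discontinuous oracle (proof in Appendix~\ref{app:prelim}).

\begin{proposition}[Continuous oracles]\label{prop:cont}
Replace $\lmo$ in \eqref{eq:run} by a map $D$ that is continuous away from $0$
and satisfies $\pn{D(g)}\le1+\vartheta$ and $\ip g{D(g)}\le-(1-\vartheta)\dn g$
for some $\vartheta\in[0,1)$. Then every instance has an $(\epsilon,0)$-run of
length at most $2\nu^2(1+\vartheta)^2/(1-\vartheta)^2$. If $B$ is strictly
convex, this applies to $D=\lmo$ with $\vartheta=0$.
\end{proposition}

\section{Sign and spectral geometries}\label{sec:sign}

The results of this section are proved in Appendix~\ref{app:sign}.

\subsection{A lower bound for every weight update}

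\begin{theorem}[Flat faces force drawdown]\label{thm:flat}
Suppose the unit sphere contains a segment of length $\varsigma>0$. Fix any
oracle and any $K\ge2$, and let $\nu\ge256/\varsigma$. There is an instance with
convex losses on which, for every $\delta\in(0,\Delta/128]$, every
$(\epsilon,\delta)$-run has length
\[
T\;\ge\;2^{-16}\,\varsigma\,\nu\,\frac{\Delta}{\delta}.
\]
In particular this instance has no $(\epsilon,0)$-run.
\end{theorem}

The instance is a corridor. All losses fall slowly along its axis, and a
sideways move quickly raises one of them. The axis passes through a point of the
flat face that the oracle never returns, so every step has a sideways component
and must be short. The proof also covers momentum, in the sense that $G_t$ may
be any convex combination of task gradients at $x_0,\dots,x_t$.

With Proposition~\ref{prop:cont}, the theorem shows that monotone runs exist for
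all instances and accuracies if and only if $B$ is strictly convex. Solving the
MGDA problem exactly is no remedy.

\begin{proposition}[Exact MGDA weights]\label{prop:exact}
Suppose the norm contains a square and $\nu\ge2^{10}$. For any oracle and any
$K\ge2$, there is an instance with convex losses on which no run with
$\dn{G_t}=\psi(x_t)$ for all $t<T$ is an $(\epsilon,\Delta/128)$-run, whatever its
step sizes.
\end{proposition}

\subsection{LMO-MGDA with a carry}

Let the norm be of nuclear type and put $r:=\min\{d_1,d_2\}$. The compact convex
sets $B$ and $\J^\top\{V:\opn V\le1\}$ have the same support function, so they
are equal. Hence each $D\in B$ has a \emph{lift} $\widehat D$ with
$\opn{\widehat D}\le1$ and $\J^\top\widehat D=D$. For the spectral norm,
$\widehat D=D$. For $\mu>0$ define
\[
H(Z):=\max_{\opn V\le2}\Big\{\ip ZV-\tfrac\mu2\|V\|_F^2\Big\}.
\]
This function is convex and continuously differentiable. Its gradient is the
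maximizer, namely the Frobenius projection of $Z/\mu$ onto $\{\opn V\le2\}$. In
terms of a singular value decomposition $Z=\sum_j\sigma_ju_jv_j^\top$ with
$\sigma_j>0$,
\begin{equation}\label{eq:gradH}
\nabla H(Z)=\sum_j\min\{\sigma_j/\mu,\,2\}\,u_jv_j^\top .
\end{equation}

\begin{algorithm}[t]
\caption{LMO-MGDA with a carry}
\label{alg:carry}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$; step size $\gamma>0$; smoothing $\mu=L\gamma/(4r)$
\State $E_0\gets0$
\For{$t=0,1,2,\dots$}
  \State $A_{t,i}\gets\J\nabla f_i(x_t)$ for $i\in[K]$
  \State find $w_t\in\simplex$ such that $Z_t:=\sum_iw_{t,i}A_{t,i}$ satisfies
   $\max_i\ip{Z_t-A_{t,i}}{\nabla H(Z_t)+E_t}\le L\gamma/4$
  \State $D_t\gets\lmo(\gF(x_t)w_t)$, with lift $\widehat D_t$
  \State $x_{t+1}\gets x_t+\gamma D_t$;\quad $E_{t+1}\gets-\nabla H(Z_t)-\widehat D_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Line~4 of Algorithm~\ref{alg:carry} asks for approximate first-order optimality
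in minimizing $H(Z)+\ip{E_t}Z$ over the convex hull of the $A_{t,i}$. Every exact
minimizer qualifies, and no further task gradients are needed. One can read
$-\nabla H(Z_t)$ as a planned move of length at most $2$. The oracle executes
the part $\widehat D_t$, and the rest is carried to the next iteration, where it
is replaced by a plan that is better for every task. The carry affects the
parameters only through the weights. The key fact is that it never grows.

\begin{lemma}[Bounded carry]\label{lem:carry}
For any oracle and any choice of lifts, $\opn{E_t}\le1$ for all $t$.
\end{lemma}

\begin{lemma}[Per-task one-step inequality]\label{lem:onestep}
Let $V_{t,i}:=f_i(x_t)+\gamma\ip{A_{t,i}}{E_t}$. Under
Assumption~\ref{as:smooth}, for every $i$ and $t$,
\[
V_{t+1,i}\;\le\;V_{t,i}-\gamma\dn{G_t}+2L\gamma^2 .
\]
\end{lemma}

Up to a correction of size $\gamma\dn{\nabla f_i(x_t)}$, each task therefore
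obeys the descent inequality of single-objective steepest descent. There is no
regret term.

\begin{theorem}[Rate and drawdown]\label{thm:carry}
Let the norm be of nuclear type, fix any oracle, and run
Algorithm~\ref{alg:carry} on any instance.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item[(i)] With $\gamma=\sqrt{2\Delta/(5LT)}$,
\[
\frac1T\sum_{t=0}^{T-1}\dn{G_t}\le\sqrt{\frac{10L\Delta}{T}}
\qquad\text{and}\qquad
\max_{t\le T,\ i\in[K]}\dn{\nabla f_i(x_t)}\le3\sqrt{L\Delta}.
\]
\item[(ii)] Let $\delta\in(0,\Delta]$ and $\gamma=\min\{\epsilon/(4L),\delta/(2M)\}$,
and stop at the first $T$ with $\dn{G_T}\le\epsilon$. The result is an
$(\epsilon,\delta)$-run with $T\le12\max\{\nu^2,\ \nu\Delta/\delta\}$.
\end{enumerate}
\end{theorem}

Part (i) gives the deterministic rate and gradient bound of \cite{chayti2026}
without their factors of $\log K$. Part (ii) meets Theorem~\ref{thm:flat}.

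\begin{corollary}[Exact order]\label{cor:sign}
Let the norm be of nuclear type and contain a square. For any oracle, $K\ge2$,
$\nu\ge128$ and $0<\delta\le\Delta/\nu$,
\[
2^{-15}\,\frac{\nu\Delta}{\delta}\;\le\;T^\star\;\le\;12\,\frac{\nu\Delta}{\delta}.
\]
\end{corollary}

\section{Entropic weights}\label{sec:ent}

Entropic LMO-MGDA \cite[Algorithm~1]{chayti2026} has parameters $\gamma,\eta>0$,
$\tau\ge0$ and $\kappa\in[0,1/K]$. It runs \eqref{eq:run} with $\gamma_t=\gamma$
from $w_0=\one/K$, forms the scores $g_{t,i}:=\ip{\nabla f_i(x_t)}{D_t}$, and sets
\begin{equation}\label{eq:ent}
w_{t+1}=\argmin_{w\in\simplex,\ w\ge\kappa\one}
\Big\{-\eta\ip{g_t}{w}+\eta\tau\KL(w\|w_0)+\KL(w\|w_t)\Big\}.
\end{equation}
No setting of the parameters comes close to Corollary~\ref{cor:sign}. Proofs are
in Appendix~\ref{app:ent}.

\begin{theorem}[Lower bound for entropic weights]\label{thm:ent-lower}
Suppose the norm contains a square. Fix any oracle, $K\ge2$, $\nu\ge2^{10}$ and
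$\delta\in(0,\Delta/128]$. There are two instances with convex losses such that,
if one choice of $(\gamma,\eta,\tau,\kappa)$ yields an $(\epsilon,\delta)$-run on
each of them, with any stopping times, then both runs have length
\[
T\;\ge\;2^{-22}\,\nu^2\ln K\,\frac{\Delta}{\delta}.
\]
\end{theorem}

Progress along the corridor requires the weights to enter a window of width
$O(1/\nu)$. On one instance, weights that move faster than this jump back and
forth across the window forever. On the other, the window is at logit distance
of order $\ln K$ from the uniform weights. Slow weights take order $\nu\ln K$
steps to get there, and the same task is harmed at each of these steps.

For $K\ge\nu$ the lower bound is attained, by choosing a weight floor and a
smaller ratio $\gamma/\eta$ than in \cite[Theorem~4.4]{chayti2026}.

\begin{proposition}[Retuned entropic weights]\label{prop:ent-upper}
Fix any norm, oracle and instance, and let $\delta\in(0,\Delta]$. Set $\tau=0$,
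$\kappa=1/(16K\nu)$, $\eta=\epsilon/(2M^2)$ and $\gamma=\eta\delta/\ln(1/\kappa)$,
and stop at the first $T$ with $\dn{G_T}\le\epsilon$. The result is an
$(\epsilon,\delta)$-run with $T\le64\,\nu^2\ln(16K\nu)\,\Delta/\delta$.
\end{proposition}

\section{General norms}\label{sec:general}

Lemma~\ref{lem:carry} writes a point of $2B$ as an oracle output plus a point of
$B$. For the $\ell_1$ ball in high dimension this fails, since the center of a
facet is far from every combination of a few vertices. Call an oracle for this
ball a \emph{coordinate oracle} if each of its values has at most one nonzero
entry. Proofs for this section are in Appendix~\ref{app:general}.

\begin{theorem}[Lower bound for the $\ell_1$ ball]\label{thm:l1}
There is an absolute constant $c_0>0$ with the following property. For $K\ge2$
and $\nu\ge2^{16}$ there is a dimension $d=O(\nu^2\ln K)$ such that, for
$\pn\cdot=\|\cdot\|_1$ and any coordinate oracle, on some instance with convex
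losses every $(\epsilon,\delta)$-run with $0<\delta\le\Delta/128$ has length
\[
T\;\ge\;c_0\,\min\Big\{\sqrt K,\ \nu\ln\Big(2+\frac K{\nu^2}\Big)\Big\}\,\frac{\nu\Delta}{\delta}.
\]
If $K\ge\nu^2$, the same bound holds for all $\delta\in(0,\Delta]$.
\end{theorem}

For few tasks the factor $\sqrt K$ can nearly be attained in every norm, by a
carry that holds $O(K)$ planned steps.

\begin{theorem}[Few tasks]\label{thm:few}
For any norm, oracle and instance, and any $\delta\in(0,\Delta]$, there is an
$(\epsilon,\delta)$-run with
\[
T\;\le\;\max\Big\{144\,K\nu^2,\ \ 1152\sqrt{K\ln(6K)}\,\frac{\nu\Delta}{\delta}\Big\}.
\]
\end{theorem}

\begin{corollary}[Worst case over norms]\label{cor:general}
Let $\nu\ge2^{16}$ and let $\overline T$ be the supremum of $T^\star$ over all
finite-dimensional norms and their oracles.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item[(i)] If $K\ge\nu^3$ and $0<\delta\le\Delta$, then
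$\overline T=\Theta(\nu^2\ln K\cdot\Delta/\delta)$, and Entropic LMO-MGDA attains
this order.
\item[(ii)] If $K\ge2$ and $0<\delta\le\Delta/\nu^2$, then $\overline T$ equals
$\nu\min\{\sqrt K,\nu\}\Delta/\delta$ up to a factor $O(\ln K)$.
\end{enumerate}
\end{corollary}

At $\delta=\Delta$, part (i) gives $\Theta(L\Delta\log K/\epsilon^2)$. So for
$K\ge\nu^3$ one of the two logarithms in the general-norm bound of
\cite{chayti2026} can be removed, and the other cannot if the drawdown is to stay
below $\Delta$.

\section{Conclusion}

For runs that feed a gradient blend to a fixed exact oracle, the cost of
protecting every task depends on the faces of the unit ball. It vanishes for
strictly convex balls. For small $\delta$ it is of order $\nu\Delta/\delta$ in the
sign and spectral geometries, and of order $\nu^2\log K\cdot\Delta/\delta$ in the
worst norm when there are many tasks. Entropic weights with constant parameters
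pay this last cost already for the sign oracle in the plane.

The results have several limits. The lower bounds do not apply to continuous
approximations of the oracle (Proposition~\ref{prop:cont}), or to methods that
inspect individual task gradients to break ties in the oracle.
Theorem~\ref{thm:ent-lower} does not cover step-size schedules.
Algorithm~\ref{alg:carry} is optimal in the number of steps, but its subproblem
involves singular value decompositions, and we make no claim about running time.
Whether an update as cheap as \eqref{eq:ent} can match it is open, as is the
stochastic case.

\begin{thebibliography}{99}\small
\bibitem{adler2005} R.~Adler, B.~Kitchens, M.~Martens, C.~Pugh, M.~Shub and C.~Tresser. Convex dynamics and applications. \emph{Ergodic Theory and Dynamical Systems}, 25, 2005.
\bibitem{bernstein2018} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
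\bibitem{chayti2026} E.~M.~Chayti, A.~Mirrokni and M.~Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
\bibitem{desideri2012} J.-A.~D\'esid\'eri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. \emph{Comptes Rendus Math\'ematique}, 350, 2012.
\bibitem{fliege2000} J.~Fliege and B.~F.~Svaiter. Steepest descent methods for multicriteria optimization. \emph{Mathematical Methods of Operations Research}, 51, 2000.
\bibitem{fliege2019} J.~Fliege, A.~I.~F.~Vaz and L.~N.~Vicente. Complexity of gradient descent for multiobjective optimization. \emph{Optimization Methods and Software}, 34, 2019.
\bibitem{herbster2001} M.~Herbster and M.~K.~Warmuth. Tracking the best linear predictor. \emph{JMLR}, 1, 2001.
\bibitem{hu2026} Z.~Hu, K.~Ho and Y.~Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
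\bibitem{huang2026} C.~Huang and L.~Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
\bibitem{hubler2026} F.~H\"ubler, T.~Pethick and S.~Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
\bibitem{jordan2024} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{karimireddy2019} S.~P.~Karimireddy, Q.~Rebjock, S.~U.~Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem{klein2015} P.~Klein and N.~E.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing}, 44, 2015.
\bibitem{mirrokni2017} V.~Mirrokni, R.~Paes Leme, A.~Vladu and S.~C.-W.~Wong. Tight bounds for approximate Carath\'eodory and beyond. \emph{ICML}, 2017.
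\bibitem{nesterov2005} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 2005.
\bibitem{pethick2025} T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls and V.~Cevher. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
\bibitem{schechtman1981} G.~Schechtman. Random embeddings of Euclidean spaces in sequence spaces. \emph{Israel Journal of Mathematics}, 40, 1981.
\bibitem{seide2014} F.~Seide, H.~Fu, J.~Droppo, G.~Li and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
\bibitem{sener2018} O.~Sener and V.~Koltun. Multi-task learning as multi-objective optimization. \emph{NeurIPS}, 2018.
\bibitem{ssbd2014} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{spencer1977} J.~Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23, 1977.
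\bibitem{tao2026} H.~Tao, D.~Yu and L.~Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.
\bibitem{zhang2025} Q.~Zhang, P.~Xiao, S.~Zou and K.~Ji. MGDA converges under generalized smoothness, provably. \emph{ICLR}, 2025.
\bibitem{moon2026} S.~Zhou, K.~Lyu, L.~Zhang, R.~Wang and Y.~Sun. MOON: Multi-objective orthonormalized updates for multitask learning. arXiv:2608.11749, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries for the proofs}\label{app:prelim}

Assumptions~\ref{as:smooth}--\ref{as:lb} give, in any norm, the standard
inequalities \cite[Lemmas~A.1 and~A.2]{chayti2026}
\begin{align}
f_i(y)&\le f_i(x)+\ip{\nabla f_i(x)}{y-x}+\tfrac L2\pn{y-x}^2,\label{eq:descent}\\
\dn{\nabla f_i(x)}^2&\le2L\big(f_i(x)-f_i^\star\big).\label{eq:gradbound}
\end{align}
By \eqref{eq:gradbound}, $f_i(x)\le f_i(x_0)+\Delta$ implies
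$\dn{\nabla f_i(x)}\le M$. For $A=\gF(x)$ we write $A^\top v$ for the vector
$(\ip{\nabla f_i(x)}v)_{i\in[K]}$. Inequalities between vectors are componentwise.

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Let $\psi(x)>\epsilon$ and $A=\gF(x)$. Then $g(w):=A^\top D(Aw)$ is continuous on
$\simplex$. By Brouwer's theorem, some $w$ equals the Euclidean projection of
$w+g(w)$ onto $\simplex$. The optimality condition of the projection gives
$g_i(w)\le\ip{g(w)}{w}=\ip{Aw}{D(Aw)}\le-(1-\vartheta)\epsilon$ for all $i$. By
\eqref{eq:descent}, a step of size $(1-\vartheta)\epsilon/((1+\vartheta)^2L)$
lowers every loss by at least $(1-\vartheta)^2\epsilon^2/(2L(1+\vartheta)^2)$.
Assumption~\ref{as:lb} bounds the number of such steps. If $B$ is strictly
convex, the minimizer defining $\lmo(g)$ is unique for $g\ne0$, and hence
continuous in $g$ by compactness of $B$.
\end{proof}

\paragraph{Corridors.} All lower bounds use one family of instances. Put
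\[
\ell:=\sqrt{\Delta/L},\qquad Y:=\frac{\Delta}{512\,\epsilon},
\qquad\text{so that}\qquad L\ell=\nu\epsilon,\quad Y=\frac{\nu\ell}{512}.
\]
Define $h:\R\to\R$ by $h(0)=0$ and
$h'(y)=\min\{0,\,-2\epsilon+\tfrac L2\max\{y-Y,0\}\}$. A \emph{corridor} has
$x_0=0$ and
\begin{equation}\label{eq:corridor}
f_i(x)=h(\ip bx)+\tfrac L4\big(\ell_i+\ip{c_i}x\big)^2 .
\end{equation}
Here $\dn b\le1$, $\dn{c_i}\le1$ and $|\ell_i|\le\ell$, and we require an
\emph{axis} $p\in B$ with $\ip bp=1$ and $\ip{c_i}p=0$ for all $i$. A vector $c$
is a \emph{wall} if there are tasks $i,j$ with $c_i=c_j=c$, $\ell_i\ge\ell/2$ and
$\ell_j\le-\ell/2$.

\begin{lemma}[Properties of a corridor]\label{lem:corridor}
Let $\nu\ge32$.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item[(a)] A corridor is an instance with convex losses.
\item[(b)] If $\psi(x)\le\epsilon$ then $\ip bx>Y$.
\item[(c)] Along an $(\epsilon,\delta)$-run, every wall $c$ satisfies
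$|\ip c{x_t}|\le4\ell(\delta/\Delta+1/128)$. For $\delta\le\Delta/128$ this is at
most $\ell/16$.
\item[(d)] Along an $(\epsilon,\delta)$-run with $\delta\le\Delta/128$, for every
wall $c$ and all $s\le t$,
\[
\delta\;\ge\;\epsilon\Big(\frac\nu8\,|\ip c{x_t-x_s}|-2\pn{x_t-x_s}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both terms of \eqref{eq:corridor} are convex and $(L/2)$-smooth. Moreover
$\inf h=-2\epsilon Y-4\epsilon^2/L=-\Delta/256-4\Delta/\nu^2\ge-\Delta/128$, so
$f_i(0)-f_i^\star\le\Delta/4+\Delta/128\le\Delta$.

(b) If $\ip bx\le Y$ then $\ip{\nabla f_i(x)}p=-2\epsilon$ for all $i$, and so
$\psi(x)\ge2\epsilon$.

(c) Write $q_t=\ip c{x_t}$. Of the two tasks of the wall, take one with
$\ell_iq_t\ge0$. Then
\[
\delta\ge f_i(x_t)-f_i(0)\ge-\frac\Delta{128}+\frac L2|\ell_i||q_t|
\ge-\frac\Delta{128}+\frac{\Delta|q_t|}{4\ell}.
\]

(d) Take the task of the wall with $\ell_i(q_t-q_s)\ge0$. By (c), its quadratic
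term rises by
\[
\tfrac L4(q_t-q_s)(2\ell_i+q_s+q_t)\ge\tfrac L4\cdot\tfrac78\ell\,|q_t-q_s|
\ge\tfrac{\nu\epsilon}8|q_t-q_s| .
\]
Its other term falls by at most $2\epsilon\pn{x_t-x_s}$, since $|h'|\le2\epsilon$.
\end{proof}

\section{Proofs for the sign and spectral geometries}\label{app:sign}

\subsection{The lower bound}\label{app:flat}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Since $\varsigma\le2$, we have $\nu\ge128$. Let $[p_-,p_+]$ be the segment. A
norming functional $b$ of its midpoint has $\dn b=1$ and $\ip b{p_\pm}=1$. Choose
$a$ with $\dn a=1$ and $\ip a{p_+-p_-}=\varsigma$. Let
$p_0:=\lmo(-2\epsilon b)$, so that $\ip b{p_0}=1$.

The numbers $\ip a{p_-}+\varsigma/4$ and $\ip a{p_+}-\varsigma/4$ lie in $[-1,1]$
and differ by $\varsigma/2$. One of them, $\theta$, is therefore at distance at
least $\varsigma/4$ from $\ip a{p_0}$. Put $c:=(a-\theta b)/2$. Then $\dn c\le1$
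and
\begin{equation}\label{eq:sides}
\ip c{p_-}\le-\varsigma/8,\qquad\ip c{p_+}\ge\varsigma/8,\qquad|\ip c{p_0}|\ge\varsigma/8 .
\end{equation}
Take the corridor with all $c_i=c$, with $\ell_1=\ell/2$, and with $\ell_i=-\ell$
for $i\ge2$. Its axis is the point of the segment at which $\ip c\cdot$ vanishes,
and $c$ is a wall.

Consider an $(\epsilon,\delta)$-run. By Lemma~\ref{lem:corridor}(b) there is a
first index $N\le T$ with $\ip b{x_N}>Y$. For $t<N$,
\begin{equation}\label{eq:blend}
G_t=s_tc-2\epsilon b,\qquad s_t:=\frac L2\Big(\sum_iw_{t,i}\ell_i+\ip c{x_t}\Big).
\end{equation}
From $\ip{G_t}{D_t}\le\ip{G_t}{p_\pm}$ and $\ip b{D_t}\le1=\ip b{p_\pm}$ we get
$s_t\ip c{D_t}\le s_t\ip c{p_\pm}$. Thus $\ip c{D_t}\le\ip c{p_-}$ if $s_t>0$, and
$\ip c{D_t}\ge\ip c{p_+}$ if $s_t<0$. If $s_t=0$ then $D_t=p_0$. In all cases
\eqref{eq:sides} gives $|\ip c{D_t}|\ge\varsigma/8$. This used only that $G_t$
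lies on the line $\R c-2\epsilon b$, which is also true of any convex
combination of earlier task gradients.

Lemma~\ref{lem:corridor}(d) for a single step now gives
$\delta\ge\epsilon\gamma_t(\nu\varsigma/64-2)\ge\epsilon\gamma_t\nu\varsigma/128$.
Since $\sum_{t<N}\gamma_t\ge\ip b{x_N}>Y$, it follows that
$T\ge N\ge Y\epsilon\nu\varsigma/(128\delta)=2^{-16}\varsigma\nu\Delta/\delta$.
The instance does not depend on $\delta$, so letting $\delta\to0$ gives the last
claim.
\end{proof}

\paragraph{Norms that contain a square.} Let $a,b$ span the square and let
$D=\lmo(\alpha a+\beta b)$. Then $\alpha\ip aD+\beta\ip bD=-|\alpha|-|\beta|$ with
$|\ip aD|\le1$ and $|\ip bD|\le1$. Hence $\ip aD=-\sign\alpha$ if $\alpha\ne0$, and
$\ip bD=-\sign\beta$ if $\beta\ne0$. In particular $p_\pm:=\lmo(\mp a-b)$ satisfy
$\ip b{p_\pm}=1$ and $\ip a{p_\pm}=\pm1$. They span a segment of length $2$ in the
unit sphere, and the construction above applies with this $a$ and $b$.

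Replacing $a$ by $-a$ if necessary, assume $\ip a{p_0}\le0$ and take
$\theta=\frac12$. Then $c=a/2-b/4$, and \eqref{eq:blend} reads
$G_t=\frac{s_t}2a-(\frac{s_t}4+2\epsilon)b$. This holds in any corridor with all
$c_i=c$ whenever $\ip b{x_t}\le Y$, and then
\begin{equation}\label{eq:moves}
\big(\ip b{D_t},\ip c{D_t}\big)=
\begin{cases}
(1,-\frac34)&\text{if }s_t>0,\\[2pt]
(-1,\frac34)&\text{if }s_t<-8\epsilon .
\end{cases}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Use the instance of Theorem~\ref{thm:flat} with $c=a/2-b/4$. Suppose such an
$(\epsilon,\Delta/128)$-run exists, and let $N$ be as above. For $t<N$ we have
$\dn{G_t}=|s_t|/2+|s_t/4+2\epsilon|\ge2\epsilon+|s_t|/4$. Since
$|\ip c{x_t}|\le\ell/16$, some weights give $s_t=0$ and a blend of norm
$2\epsilon$. Exact weights therefore have $s_t=0$ and $D_t=p_0$. So
$x_N=\ip b{x_N}\,p_0$, and \eqref{eq:sides} gives $|\ip c{x_N}|>Y/4\ge\ell/2$. This
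contradicts Lemma~\ref{lem:corridor}(c).
\end{proof}

\subsection{The carry}

\begin{proof}[Proof of Lemma~\ref{lem:carry}]
We have $E_0=0$. Write $Z_t=\J G_t=\sum_j\sigma_ju_jv_j^\top$ with $\sigma_j>0$.
Then
\[
\sum_j\sigma_j\,u_j^\top\widehat D_tv_j=\ip{Z_t}{\widehat D_t}=\ip{G_t}{D_t}=-\sum_j\sigma_j .
\]
Since $\opn{\widehat D_t}\le1$, this forces $u_j^\top\widehat D_tv_j=-1$ for every
$j$, and hence $\widehat D_tv_j=-u_j$ and $\widehat D_t^\top u_j=-v_j$. So
$\widehat D_t=-\sum_ju_jv_j^\top+P\widehat D_tQ$, where $P$ and $Q$ project onto the
orthogonal complements of the $u_j$ and of the $v_j$. By \eqref{eq:gradH},
\[
E_{t+1}=\sum_j\big(1-\min\{\sigma_j/\mu,2\}\big)u_jv_j^\top-P\widehat D_tQ .
\]
The coefficients lie in $[-1,1]$, and $\opn{P\widehat D_tQ}\le1$. The two parts
have orthogonal row spaces and orthogonal column spaces, so $\opn{E_{t+1}}\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
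By \eqref{eq:descent},
$f_i(x_{t+1})\le f_i(x_t)+\gamma\ip{A_{t,i}}{\widehat D_t}+L\gamma^2/2$. By
Assumption~\ref{as:smooth}, $\nuc{A_{t+1,i}-A_{t,i}}\le L\gamma$, so
Lemma~\ref{lem:carry} gives
$\ip{A_{t+1,i}}{E_{t+1}}\le\ip{A_{t,i}}{E_{t+1}}+L\gamma$. Using
$\widehat D_t+E_{t+1}=-\nabla H(Z_t)$ and then line~4,
\[
V_{t+1,i}-V_{t,i}\le-\gamma\ip{A_{t,i}}{\nabla H(Z_t)+E_t}+\tfrac32L\gamma^2
\le-\gamma\ip{Z_t}{\nabla H(Z_t)+E_t}+\tfrac74L\gamma^2 .
\]
Since $\sigma\min\{\sigma/\mu,2\}\ge2\sigma-\mu$ for all $\sigma\ge0$, we have
$\ip{Z_t}{\nabla H(Z_t)}\ge2\dn{G_t}-\mu r$. Lemma~\ref{lem:carry} gives
$\ip{Z_t}{E_t}\ge-\dn{G_t}$. The claim follows from $\mu r=L\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carry}]
Fix $i$ and put $n_t:=\dn{\nabla f_i(x_t)}$. Then $V_{0,i}=f_i(x_0)$ and
$|V_{t,i}-f_i(x_t)|\le\gamma n_t$. With \eqref{eq:gradbound},
\begin{equation}\label{eq:Vlower}
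V_{t,i}-f_i^\star\;\ge\;\frac{n_t^2}{2L}-\gamma n_t\;\ge\;
\max\Big\{-\frac{L\gamma^2}2,\ \frac{n_t^2}{4L}-L\gamma^2\Big\}.
\end{equation}

(i) Summing Lemma~\ref{lem:onestep} and using \eqref{eq:Vlower},
\[
\frac1T\sum_{t<T}\dn{G_t}\le\frac{\Delta}{\gamma T}+\frac{L\gamma}{2T}+2L\gamma
\le\frac{\Delta}{\gamma T}+\frac52L\gamma=\sqrt{\frac{10L\Delta}T}.
\]
For $t\le T$ the same lemma gives $V_{t,i}-f_i^\star\le\Delta+2L\gamma^2T=\frac95\Delta$.
As $L\gamma^2\le\frac25\Delta$, \eqref{eq:Vlower} yields
$n_t^2\le\frac{44}5L\Delta\le9L\Delta$.

(ii) Before the stopping time, $\dn{G_t}>\epsilon\ge4L\gamma$, so each step lowers
$V_{t,i}$ by at least $\gamma\epsilon/2$. By \eqref{eq:Vlower} the total decrease
is at most $\Delta+L\gamma^2/2\le\frac32\Delta$. Hence
$T\le3\Delta/(\gamma\epsilon)=12\max\{\nu^2,\nu\Delta/\delta\}$.

For $t\le T$, \eqref{eq:Vlower} also gives $n_t(n_t/2-L\gamma)\le L\Delta=M^2/4$.
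Since $L\gamma\le\epsilon/4\le M/8$, the left side would exceed $3M^2/8$ if
$n_t>M$. So $n_t\le M$, and for $s\le t\le T$,
\[
f_i(x_t)\le V_{t,i}+\gamma M\le V_{s,i}+\gamma M\le f_i(x_s)+2\gamma M\le f_i(x_s)+\delta .
\]
Finally $\psi(x_T)\le\dn{G_T}\le\epsilon$.
\end{proof}

Corollary~\ref{cor:sign} follows from Theorem~\ref{thm:flat} with $\varsigma=2$ and
from Theorem~\ref{thm:carry}(ii), because $\delta\le\Delta/\nu$ gives both
$\delta\le\Delta/128$ and $\nu^2\le\nu\Delta/\delta$.

\section{Proofs for entropic weights}\label{app:ent}

\begin{proof}[Proof of Theorem~\ref{thm:ent-lower}]
Both instances are corridors with all $c_i=c=a/2-b/4$ as in
Appendix~\ref{app:flat}, and with offsets $\ell_i$ taking two values
$\ell_+>\ell_-$. Write $y_t:=\ip b{x_t}$ and $q_t:=\ip c{x_t}$, and put
\[
\lambda:=\frac1{1+\eta\tau}\in(0,1],\qquad\beta:=\lambda\eta\nu\epsilon .
\]

\emph{Step 1: reduction to one logit.} The minimizer in \eqref{eq:ent} is unique,
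so tasks with equal offsets keep equal weights. Let $W_t$ be the total weight of
the tasks with offset $\ell_+$. Let $z_t$ be the logarithm of the ratio between
the weight of one such task and the weight of one task with offset $\ell_-$. Then
$z_0=0$, and $z_t$ is an increasing function of $W_t$.

Without the floor, the minimizer in \eqref{eq:ent} is proportional to
$(w_{t,i}e^{\eta g_{t,i}})^\lambda$, and the scores of the two groups differ by
$\frac L2(\ell_+-\ell_-)\ip c{D_t}$. The objective is strictly convex in the total
weight $W$, and the floor confines $W$ to an interval containing $W_0$. Hence
\begin{equation}\label{eq:logit}
z_{t+1}=\Pi\Big(\lambda z_t+\beta\,\frac{\ell_+-\ell_-}{2\ell}\,\ip c{D_t}\Big),
\end{equation}
where $\Pi$ is the projection onto the interval of logits allowed by the floor.
This interval contains $0$.

\emph{Step 2: slow weights cause drawdown.} The first instance has
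$\ell_1=\ell/2$ and $\ell_i=-\ell$ for $i\ge2$, so
$s_t=\frac{\nu\epsilon}2(\frac32W_t-1+q_t/\ell)$. By \eqref{eq:moves}, $y_t$
decreases for as long as $s_t<-8\epsilon$. Since $y_T>Y$, there is a first index
$N<T$ with $s_N\ge-8\epsilon$. At that index $y_N=-\gamma N$ and
$q_N=\frac34\gamma N$.

Lemma~\ref{lem:corridor}(c) gives $q_N\le\ell/16$. Therefore
$\frac32W_N\ge1-\frac1{16}-\frac{16}\nu$, and so $W_N\ge\frac35$. This has three
consequences:
\begin{equation}\label{eq:three}
\kappa\le\frac{2}{5(K-1)}\le\frac4{5K},\qquad
z_N\ge\ln\frac{3(K-1)}2\ge\frac{\ln K}2,\qquad
\gamma\le\frac\ell{12}\le Y .
\end{equation}
The last one uses $N\ge1$, which holds because $W_0\le\frac12$.

For $t<N$, \eqref{eq:logit} reads $z_{t+1}=\Pi(\lambda z_t+\frac9{16}\beta)$, so by
induction $0\le z_{t+1}\le z_t+\frac9{16}\beta$. With \eqref{eq:three} this gives
$N\ge8\ln K/(9\beta)$. Since $h(y_N)\ge0$,
\begin{equation}\label{eq:slow}
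\delta\;\ge\;f_1(x_N)-f_1(x_0)\;\ge\;\frac{L\ell}4q_N
\;=\;\frac3{16}\nu\epsilon\gamma N\;\ge\;\frac{\nu\epsilon\gamma\ln K}{6\beta}.
\end{equation}

\emph{Step 3: fast weights oscillate forever.} In the second instance
$\lfloor K/2\rfloor$ tasks have offset $\ell_+$, so $W_0\in[\frac13,\frac12]$. Take
$\ell_+=(1-W_0+1/\nu)\ell$ and $\ell_-=\ell_+-\ell$. Then
\[
s_t=\frac{\nu\epsilon}2(W_t-W_0)+\frac\epsilon2+\frac L2q_t .
\]
Put $\omega:=160/\nu\le\frac16$ and $u:=\frac38\beta$. If $z_t\ge0$ and $q_t=0$, then
$s_t>0$. If $z_t\le-\omega$ and $q_t\le0$, then
\[
W_0-W_t=\frac{W_0(1-W_0)(1-e^{z_t})}{W_0e^{z_t}+1-W_0}\ge\frac29(1-e^{-\omega})\ge\frac\omega9 ,
\]
and so $s_t\le\frac\epsilon2-\frac{80}9\epsilon<-8\epsilon$. The floor allows the
logit $-\omega$, because at that logit every weight is at least
$e^{-\omega}/K\ge4/(5K)\ge\kappa$ by \eqref{eq:three}.

Suppose $u\ge2\omega$. We show by induction that
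\[
\begin{array}{lll}
t\text{ even:}&(y_t,q_t)=(0,0),&0\le z_t\le u-\lambda\omega,\\[2pt]
t\text{ odd:}&(y_t,q_t)=(\gamma,-\tfrac34\gamma),\quad&-u\le z_t\le-\omega .
\end{array}
\]
This holds at $t=0$. In both cases $y_t\le Y$ by \eqref{eq:three}, so
\eqref{eq:moves} applies.

At even $t$ we have $s_t>0$. The position moves as claimed, and
$z_{t+1}=\Pi(\lambda z_t-u)$. Here
\[
-u\le\lambda z_t-u\le-\omega-(1-\lambda)\big(u-(1+\lambda)\omega\big)\le-\omega ,
\]
and $\Pi$ maps $[-u,-\omega]$ into itself because $-\omega$ is allowed.

At odd $t$ we have $s_t<-8\epsilon$. The position returns to $(0,0)$, and
$z_{t+1}=\Pi(\lambda z_t+u)$ with $0\le\lambda z_t+u\le u-\lambda\omega$. The map
$\Pi$ preserves this range because $0$ is allowed. This closes the induction.

So if $u\ge2\omega$ then $y_t\le Y$ for all $t$, and by
Lemma~\ref{lem:corridor}(b) the run never reaches accuracy $\epsilon$.

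\emph{Step 4: collecting.} Success on the second instance thus requires
$u<2\omega$, that is, $6\beta<5120/\nu$. Then \eqref{eq:slow} gives
$\gamma\le5120\,\delta/(\nu^2\epsilon\ln K)$. On either instance
$\gamma T\ge y_T>Y$, so
\[
T\ge\frac{\nu^2\ln K}{512\cdot5120}\cdot\frac\Delta\delta\ge2^{-22}\nu^2\ln K\,\frac\Delta\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ent-upper}]
For $\tau=0$ and every $u\in\simplex$ with $u\ge\kappa\one$, the update
\eqref{eq:ent} satisfies the mirror-descent inequality
\cite[Lemma~4.2]{chayti2026}
\[
\eta\ip{g_t}{u-w_t}\le\KL(u\|w_t)-\KL(u\|w_{t+1})+\tfrac12\eta^2\|g_t\|_\infty^2 .
\]
For each $i$ let $u^i:=(1-K\kappa)e_i+\kappa\one$ and
$V_{t,i}:=f_i(x_t)+\frac\gamma\eta\KL(u^i\|w_t)$. Since $w_t\ge\kappa\one$, we have
$0\le\KL(u^i\|w_t)\le\ln(1/\kappa)$, and so $f_i(x_t)\le V_{t,i}\le f_i(x_t)+\delta$.

Suppose the method has not stopped at time $t$ and $V_{t,i}\le V_{0,i}$ for all
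$i$. Then $f_i(x_t)\le f_i(x_0)+\Delta$, so $\|g_t\|_\infty\le M$. Using
\eqref{eq:descent}, $\|e_i-u^i\|_1\le2K\kappa$ and $\ip{g_t}{w_t}=-\dn{G_t}$,
\[
V_{t+1,i}-V_{t,i}\le-\gamma\Big(\dn{G_t}-2K\kappa M-\frac{\eta M^2}2-\frac{L\gamma}2\Big)
\le-\frac{\gamma\epsilon}4 ,
\]
because each of the three subtracted terms is at most $\epsilon/4$. By induction
this holds until the method stops. Hence
$f_i(x_t)\le V_{t,i}\le V_{s,i}\le f_i(x_s)+\delta$ for $s\le t\le T$. The total
decrease of $V_{t,i}$ is at most $2\Delta$, so
$T\le8\Delta/(\gamma\epsilon)=64\nu^2\ln(16K\nu)\Delta/\delta$.
\end{proof}

\section{Proofs for general norms}\label{app:general}

\subsection{The lower bound}

\begin{lemma}[Walls that detect sparse vectors]\label{lem:walls}
Let $k,n\ge1$ be integers and $d=kn$. There is a set $\mathcal C\subset[-1,1]^d$ of
at most $64n2^k$ vectors, each orthogonal to $\one$, such that every $z\in\R^d$
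with at most $d/2$ nonzero entries satisfies
$\max_{c\in\mathcal C}|\ip cz|\ge\|z\|_1/(8\sqrt n)$.
\end{lemma}

\begin{proof}
We first find $N=64n$ vectors $\xi_j\in\{\pm1\}^n$ with
\begin{equation}\label{eq:kashin}
\frac1N\sum_{j=1}^N|\ip{\xi_j}v|\ge\frac14\|v\|_2\qquad\text{for all }v\in\R^n .
\end{equation}
This is a classical embedding \cite{schechtman1981}; we include the argument to
fix the constants. For a uniform sign vector $\xi$ and $\|v\|_2=1$, the variable
$\ip\xi v$ has second moment $1$ and fourth moment at most $3$. H\"older's
inequality then gives $\E|\ip\xi v|\ge3^{-1/2}$. For independent uniform $\xi_j$,
symmetrization and contraction \cite[Lemmas~26.2 and~26.9]{ssbd2014} give
\[
\E\sup_{\|v\|_2=1}\Big(\E|\ip\xi v|-\frac1N\sum_j|\ip{\xi_j}v|\Big)
\le\frac2N\,\E\Big\|\sum_j\xi_j\Big\|_2\le2\sqrt{\frac nN}=\frac14 .
\]
Since $3^{-1/2}>\frac12$, some realization satisfies \eqref{eq:kashin}.

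Split $\R^d$ into $k$ blocks of length $n$. Let $\Xi$ consist of all vectors
$(\pm\xi_j,\dots,\pm\xi_j)$, with any $j$ and any $k$ signs. For
$v=(v_1,\dots,v_k)\in\R^d$, \eqref{eq:kashin} gives
\[
\max_{\xi\in\Xi}\ip\xi v=\max_j\sum_{l=1}^k|\ip{\xi_j}{v_l}|
\ge\frac14\sum_{l=1}^k\|v_l\|_2\ge\frac{\|v\|_1}{4\sqrt n}.
\]
Let $P$ be the orthogonal projection onto $\one^\perp$, and put
$\mathcal C:=\frac12P\,\Xi\subset[-1,1]^d$. If $z$ has mean $\bar z$ and support $S$
with $|S|\le d/2$, then
$\|Pz\|_1\ge\|z\|_1-|S||\bar z|+(d-|S|)|\bar z|\ge\|z\|_1$. Apply the last display to
$v=Pz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
If $K<512$, apply Theorem~\ref{thm:flat} with $d=2$ and the segment $[e_1,e_2]$,
which has length $2$. Now let $K\ge512$. Put $X:=\min\{K/256,\ 2^{-30}\nu^2\}\ge2$,
let $n$ be the largest even integer not exceeding $X$, and let
$k:=\lfloor\log_2(K/(128n))\rfloor\ge1$. Then $n\ge X/2$ and $\nu\ge2^{15}\sqrt n$.

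If $X=K/256$, then $k\sqrt n\ge\sqrt{K/512}$. Otherwise $\sqrt n\ge2^{-16}\nu$ and
$K/(128n)\ge\max\{2,K/\nu^2\}$, so $k\ge\frac14\ln(2+K/\nu^2)$. It therefore suffices
to prove $T\ge2^{-24}k\sqrt n\,\nu\Delta/\delta$.

Take $d=kn$, $b=\one$ and the axis $p=\one/d$. For each $c$ in the set $\mathcal C$ of
Lemma~\ref{lem:walls}, create two tasks with this vector and offsets $\pm\ell$.
This makes at most $128n2^k\le K$ tasks, and we repeat one of them to reach $K$.
Every $c\in\mathcal C$ is a wall. Put $m:=d/2$. Each step changes at most one
coordinate, so Lemma~\ref{lem:walls} applies to $x_t-x_s$ whenever $0\le t-s\le m$.

Consider an $(\epsilon,\delta)$-run with $\delta\le\Delta$. By
Lemma~\ref{lem:corridor}(b), $\|x_T\|_1>Y$. If $T\le m$, some wall has
$|\ip c{x_T}|\ge Y/(8\sqrt n)\ge8\ell$, contrary to Lemma~\ref{lem:corridor}(c).
So $T>m$.

If $K\ge\nu^2$ then $\sqrt n\ge2^{-16}\nu$, and hence $T>kn/2\ge2^{-17}k\sqrt n\,\nu$.
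This proves the claim for $K\ge\nu^2$ and $\delta\in(\Delta/128,\Delta]$.

Finally let $\delta\le\Delta/128$. For $0\le t-s\le m$, Lemma~\ref{lem:corridor}(d)
gives
\[
\delta\ge\epsilon\|x_t-x_s\|_1\Big(\frac{\nu}{64\sqrt n}-2\Big)
\ge\frac{\epsilon\nu}{128\sqrt n}\,\|x_t-x_s\|_1 .
\]
Cut the run into $\lceil T/m\rceil\le2T/m$ windows of at most $m$ steps. Then
\[
\frac{\Delta}{512\epsilon}=Y<\|x_T\|_1\le\frac{2T}m\cdot\frac{128\sqrt n\,\delta}{\epsilon\nu},
\qquad\text{so}\qquad T\ge2^{-18}k\sqrt n\,\frac{\nu\Delta}\delta .\qedhere
\]
\end{proof}

\subsection{Few tasks}

In this subsection $n:=4K$.

\begin{lemma}[Rewriting a plan with oracle outputs]\label{lem:rewrite}
Let $A=\gF(x)$, $v\in B$ and $y\in\R^K$, with $A^\top v<y$. There are weights
$w^1,\dots,w^n\in\simplex$ and masses $m_1,\dots,m_n\in[0,2]$ with average $1$ such
that $v':=\frac1n\sum_jm_j\lmo(Aw^j)$ satisfies $A^\top v'<y$.
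\end{lemma}

\begin{proof}
Let $C\subset\R^K$ be the convex hull of $\{A^\top\lmo(Aw):w\in\simplex\}$. Suppose
$C$ misses the open orthant $\{g:g<y\}$. By separation there is $w\in\simplex$ with
$\ip wg\ge\ip wy$ for all $g\in C$. Taking $g=A^\top\lmo(Aw)$ gives
$-\dn{Aw}\ge\ip wy>\ip{Aw}v\ge-\dn{Aw}$, a contradiction.

By Carath\'eodory's theorem, some convex combination of at most $K+1$ oracle
outputs therefore has the required property. Multiply its coefficients by $n$ and
cut each into as few pieces of size at most $2$ as possible. There are at most
$n/2+K+1\le n$ pieces, and we pad with pieces of mass zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Put
\[
\lambda:=\frac1{64nM^2},\qquad\Phi(u):=\sum_{i=1}^Ke^{\lambda u_i^2},\qquad
U:=16M\sqrt{K\ln(6K)},\qquad\gamma:=\min\Big\{\frac{\epsilon}{8KL},\frac\delta{2U}\Big\}.
\]
Note that $\Phi\ge K$, and that $\Phi(u)\le6K$ implies $\|u\|_\infty\le U$. The run
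stops as soon as $\psi(x_t)\le\epsilon$. Until then, with $A_t:=\gF(x_t)$, the
minimax theorem provides $p_t\in B$ with $A_t^\top p_t\le-\epsilon\one$. We maintain
$v_t\in B$ and $u_t\in\R^K$ such that
\begin{equation}\label{eq:inv}
A_t^\top v_t+\tfrac\epsilon2\one<\frac{u_t}n,\qquad\Phi(u_t)\le6K,\qquad
f_i(x_t)+\gamma u_{t,i}\le f_i(x_0)\ \text{ for all }i .
\end{equation}
These hold for $v_0=p_0$ and $u_0=0$. They imply $f_i(x_t)\le f_i(x_0)+\delta/2$,
and hence $\dn{\nabla f_i(x_t)}\le M$.

\emph{Step 1: candidate moves.} Apply Lemma~\ref{lem:rewrite} to $v_t$ with
$y=u_t/n-\frac\epsilon2\one$, and write $D^j:=\lmo(A_tw^j)$. Define
\[
\pi^j:=m_j\big(A_t^\top D^j+\tfrac\epsilon2\one\big),\qquad
\bar\pi:=\frac1n\sum_j\pi^j=A_t^\top v'+\tfrac\epsilon2\one<\frac{u_t}n,\qquad
\xi^j:=\pi^j-\bar\pi .
\]
The $\xi^j$ average to zero, and $\|\xi^j\|_\infty\le3(M+\epsilon/2)\le4M$. For an
index $j$ to be chosen in Step~2, set
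\[
x_{t+1}:=x_t+\gamma m_jD^j,\qquad v_{t+1}:=v'+\frac{m_j}n(p_t-D^j),\qquad
u_{t+1}:=\Big(1-\frac1n\Big)u_t-\xi^j .
\]
Then $v_{t+1}$ is a convex combination of points of $B$. By
Assumption~\ref{as:smooth} and $nL\gamma\le\epsilon/2$,
\[
n\big(A_{t+1}^\top v_{t+1}+\tfrac\epsilon2\one\big)
\le n\bar\pi-\pi^j+m_j\big(nL\gamma-\tfrac\epsilon2\big)\one
\le(n-1)\bar\pi-\xi^j<u_{t+1}.
\]
This is the first part of \eqref{eq:inv}. Moreover
$\pi^j\le u_t/n+\xi^j=u_t-u_{t+1}$ and $L\gamma m_j/2\le\epsilon/4$, so
\eqref{eq:descent} gives
\begin{equation}\label{eq:few-descent}
f_i(x_{t+1})+\gamma u_{t+1,i}\le f_i(x_t)+\gamma u_{t,i}-\gamma m_j\epsilon/4 .
\end{equation}
This gives the third part.

\emph{Step 2: choice of the index.} Let $j$ be uniform on $[n]$. Fix $i$, and put
$\alpha:=(1-1/n)u_{t,i}$ and $S:=4M$, so that $\lambda S^2=1/(4n)$. By Hoeffding's
lemma,
\[
\E\,e^{\lambda(\alpha-\xi^j_i)^2}\le e^{\lambda S^2+\lambda\alpha^2(1+2\lambda S^2)}
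\le e^{1/(4n)}\big(e^{\lambda u_{t,i}^2}\big)^{1-1/n}
\le\Big(1+\frac1{2n}\Big)\Big[\Big(1-\frac1n\Big)e^{\lambda u_{t,i}^2}+\frac1n\Big].
\]
Summing over $i$ gives $\E\,\Phi(u_{t+1})\le\Phi(u_t)+\frac1{2n}(3K-\Phi(u_t))$.
Since $\E\,m_j=1$, some index $j$ satisfies
\begin{equation}\label{eq:few-pot}
\Phi(u_{t+1})\le\Phi(u_t)+\frac1{2n}\big(3Km_j-\Phi(u_t)\big).
\end{equation}
Choose it, and write $m^{(t)}$ for its mass. As $m^{(t)}\le2$, the second part of
\eqref{eq:inv} is preserved.

\emph{Step 3: collecting.} By \eqref{eq:few-descent}, the drawdown is at most
$2\gamma U\le\delta$. Suppose the run has made $T$ steps. Summing
\eqref{eq:few-pot} and using $\Phi\ge K=\Phi(u_0)$ gives $\sum_{t<T}m^{(t)}\ge T/3$.
Summing \eqref{eq:few-descent} then gives
$\gamma\epsilon T/12\le\Delta+\gamma U\le\frac32\Delta$. So the run stops with
$T\le18\Delta/(\gamma\epsilon)$, which is the stated bound.
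\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
(i) If $K\ge\nu^3$, then $\ln(2+K/\nu^2)\ge\frac13\ln K$ and
$\sqrt K\ge\nu K^{1/6}\ge\frac\nu6\ln K$, so Theorem~\ref{thm:l1} gives the lower
bound. Proposition~\ref{prop:ent-upper} gives the upper bound, since
$\ln(16K\nu)=O(\ln K)$.

(ii) The lower bound is again Theorem~\ref{thm:l1}. For $K\ge\nu^2$ the upper bound
is Proposition~\ref{prop:ent-upper}. For $K\le\nu^2$ it is Theorem~\ref{thm:few},
because $K\nu^2\le\sqrt K\,\nu^3\le\sqrt K\,\nu\Delta/\delta$.
\end{proof}

\end{document}
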